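\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\sa}{sa}

\begin{document}
\title[Interventional Markov Equivalence with Arbitrary Targets]{Interventional Markov Equivalence for Mixed Graph Models with Arbitrary Targets}
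\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solus characterized interventional Markov equivalence of ancestral graphs under the assumption that no endpoint of an undirected edge lies in two intervention targets, and showed that the criterion fails without this assumption.
We give a graphical characterization that holds for every collection of targets.
It applies to all summary graphs, a family containing the ancestral graphs and the acyclic directed mixed graphs.
It can be checked in polynomial time, and it shows that equivalence is decided by the targets taken two at a time.
For the larger family of ribbonless graphs, we prove that the problem is coNP-complete already for two targets, and that no bounded number of targets at a time decides it.
Finally, we show that the interventional graph of a summary graph always has a faithful distribution, and we identify the part of the characterization that accounts for the invariances between observational and interventional distributions.
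\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

Different causal graphs can impose the same conditional independence (CI) relations, in which case CI tests on observational data cannot tell them apart.
Experiments supply further constraints, and a basic question in causal discovery is which graphs remain indistinguishable after a given collection $\I$ of interventions.
For directed acyclic graphs (DAGs), this was answered by Hauser and B\"uhlmann \cite{HB12} for perfect interventions and by Yang, Katcoff and Uhler \cite{YKU18} for general ones.
The latter answer is phrased in terms of the interventional graph $\GG^\I$, which has one extra node for each experiment, pointing to the variables that the experiment targets.

Latent confounders and selection variables call for mixed graphs, which have bidirected and undirected edges as well as directed ones.
Solus \cite{Sol19} defined two loopless mixed graphs $\GG$ and $\HH$ to be $\I$-Markov equivalent if $\GG^\I$ and $\HH^\I$ have the same $m$-separations.
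The main theorem of \cite{Sol19} characterizes this relation for ancestral graphs, provided that no endpoint of an undirected edge lies in two targets.
Under this assumption $\GG^\I$ has the independence model of a maximal ancestral graph (MAG), so that the results of Ali, Richardson and Spirtes \cite{ARS09} apply.
Without it the criterion is false \cite[Example 1]{Sol19}, and $\GG^\I$ need not be Markov equivalent to any MAG.
The assumption is also hard to verify in advance when targets overlap, since it refers to the unknown graph.

Other work on interventions in the presence of hidden variables starts from an underlying DAG.
Kocaoglu et al.\ \cite{KJSB19} treat controlled interventions with latent confounders.
Dai et al.\ \cite{Dai25} treat selection that precedes the interventions, and Luo et al.\ \cite{Luo25} treat selection that follows them.
For single-variable targets, Hou, Park and Li \cite{HPL26} characterize equivalence by one MAG per target, and they deliberately leave out the separations among intervention nodes.
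In another direction, Meek and Sadeghi \cite{MS26} characterize equivalence of separable mixed graphs, in which every missing edge corresponds to a separation.
The graphs $\GG^\I$ need not have this property (Example~\ref{ex: linked}).
To our knowledge, the case excluded in \cite{Sol19} has remained open.

Here we settle that case, and we do so for all summary graphs (Theorem~\ref{thm: main}).
Two conditions must be added to the criterion of \cite{Sol19}.
First, the graphs must agree on which pairs of targets share both endpoints of some undirected edge.
Second, for every other pair of targets $I,J$, they must have the same undirected edges meeting $I\cap J$.
The resulting test runs in polynomial time and involves only two targets at a time.

We then turn to ribbonless graphs, the next family in the hierarchy of \cite{SL14,Sol19}.
Although they have the same observational independence models as MAGs, their $\I$-Markov equivalence is coNP-complete (Theorem~\ref{thm: hard}).
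The two theorems together determine the complexity of $\I$-Markov equivalence for each family of graphs considered in \cite{Sol19}.
Finally, Theorem~\ref{thm: distributions} relates the characterization to probability distributions.
All proofs are given in the appendices.

\section{Mixed Graphs and Their Independence Models}
\label{sec: preliminaries}

A \emph{loopless mixed graph} (LMG) has finitely many nodes and three types of edges between distinct nodes: \emph{lines} $i-j$, \emph{arrows} $i\rightarrow j$ and \emph{arcs} $i\leftrightarrow j$.
Two nodes may be joined by several different edges, but no edge is repeated.
Each end of an edge is either an \emph{arrowhead} or a \emph{tail}, and a \emph{source} is a node at which there is no arrowhead.
We write $\an_\GG(C)$ for the set of nodes having a directed path to $C$, and $\de_\GG(i)$ for the set of nodes reached by a directed path from $i$.
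Paths of length zero are allowed, so that $C\subset\an_\GG(C)$.
As in \cite{Sol19}, the endpoints of lines are called \emph{selection adjacent}, and $\sa(\GG)$ is the set of such nodes.

We use the separation criterion of \cite{SL14}.
A \emph{path} is a walk without repeated nodes, and $\pi[x,y]$ is the part of the path $\pi$ from $x$ to $y$.
An inner occurrence of a node on a walk is a \emph{collider} if both adjoining edges have an arrowhead there.
It is \emph{open given $C$} if it is a collider in $\an_\GG(C)$ or a noncollider outside $C$.
A path with endpoints outside $C$ is \emph{$m$-connecting given $C$}, or simply \emph{connecting}, if all its inner nodes are open.
The \emph{independence model} $\J(\GG)$ consists of the triples $\langle A,B\mid C\rangle$ of disjoint sets such that no path from $A$ to $B$ is connecting given $C$.
It is determined by the triples $\langle a,b\mid C\rangle$ in which $a$ and $b$ are single nodes.
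Two graphs \emph{agree} on a triple if it lies in both of their models or in neither.
They are \emph{Markov equivalent}, written $\GG\approx\HH$, if they agree on all triples.

\subsection{Summary, ancestral and ribbonless graphs}
A \emph{summary graph} \cite{W11,HE20} is an LMG without directed cycles in which every selection adjacent node is a source.
It is an \emph{acyclic directed mixed graph} (ADMG) if it has no lines.
It is an \emph{ancestral graph} (AG) if no arc joins a node to one of its ancestors.
A \emph{MAG} is an AG in which any two nonadjacent nodes are separated by some set.

A \emph{ribbon} is a path $\langle i,j,k\rangle$ with a collider at $j$ such that some node of $\de_\GG(j)$ lies on a line or on a directed cycle, and no edge between $i$ and $k$ has the same marks at $i$ and $k$ as the path.
A \emph{ribbonless graph} (RG) is an LMG without ribbons.
Every summary graph is an RG.

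An \emph{inducing path} between $i$ and $j$ is a path whose inner nodes are all colliders lying in $\an(\{i,j\})$.
In particular, every edge is an inducing path.
For a summary graph $\LL$, we define a graph $\overline{\LL}$ on the same nodes.
It has the same lines as $\LL$.
Every other pair $i,j$ joined by an inducing path receives one edge, namely $i\rightarrow j$ if $i\in\an_\LL(j)$, $j\rightarrow i$ if $j\in\an_\LL(i)$, and $i\leftrightarrow j$ otherwise.
This is the projection of Richardson and Spirtes \cite{RS02}, and it is a MAG that is Markov equivalent to $\LL$ (Lemma~\ref{lem: MAG}).
For an AG it is the unique maximal extension of \cite[Theorem 5.1]{RS02}, which is the graph denoted $\overline{\LL}$ in \cite{Sol19}.

Now consider a \emph{simple} graph, that is, one with at most one edge between any two nodes.
We also call a path $\langle i,j,k\rangle$, identified with its reverse, a \emph{collider} if $j$ is a collider on it.
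It is a \emph{v-structure} if moreover $i$ and $k$ are nonadjacent.
A path $\langle v_0,v_1,\ldots,v_m,b,c\rangle$ with $m\geq1$ is \emph{discriminating for $b$} if $v_0$ and $c$ are nonadjacent and each of $v_1,\ldots,v_m$ is a collider on the path and a parent of $c$.
The \emph{colliders with order} \cite{ARS09} form the smallest set that contains the v-structures and is closed under the following rule: if the last triple of a discriminating path is a collider and all its other consecutive triples are in the set, then so is the last.

\subsection{Interventional graphs}
Let $\GG$ be an LMG on $[p]$.
A \emph{collection of targets} is a finite multiset $\I$ of nonempty subsets of $[p]$.
Empty targets are left out because they add no node to the graph.
A \emph{pair of targets} means two different members of the multiset, which may be equal as sets.

\begin{definition}[{\cite[Definitions 3 and 4]{Sol19}}]
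The \emph{interventional graph} $\GG^\I$ is obtained from $\GG$ by adding the nodes $W=W_\I:=\{\omega_I: I\in\I\}$ and the arrows $\omega_I\rightarrow i$ for $i\in I\in\I$.
Two LMGs $\GG$ and $\HH$ on $[p]$ are \emph{$\I$-Markov equivalent} if $\GG^\I\approx\HH^\I$.
\end{definition}

The result that we extend is the following.

\begin{theorem}[{\cite[Theorem 2]{Sol19}}]
\label{thm: solus}
Let $\GG$ and $\HH$ be AGs, and suppose that no node of $\sa(\GG)\cup\sa(\HH)$ lies in two members of $\I$.
Then $\I$-Markov equivalence of $\GG$ and $\HH$ is equivalent to that of $\overline{\GG}$ and $\overline{\HH}$, and also to the condition
\begin{enumerate}
\item[\textup{(S)}] $\overline{\GG}\approx\overline{\HH}$, and the graphs $\overline{\GG}^\I$ and $\overline{\HH}^\I$ have the same $\I$-colliders with order.
\end{enumerate}
\end{theorem}

Here an \emph{$\I$-collider with order} of $\overline{\GG}^\I$ is a collider with order of $\overline{\GG}^\I$ that is not one of $\overline{\GG}$.
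Our proofs do not use Theorem~\ref{thm: solus}.

\section{$\I$-Markov Equivalence for Summary Graphs}
\label{sec: summary}

Two targets that overlap at a selection adjacent node can have two different effects.
The first is seen in a two-node version of \cite[Example 1]{Sol19}.

\begin{example}
\label{ex: exposed}
Let $\GG$ be $1-2$, let $\HH$ be $1\rightarrow2$, and take two targets $I=J=\{1\}$.
Condition (S) holds, but $\langle\omega_I,\omega_J\mid2\rangle$ lies in $\J(\GG^\I)$ and not in $\J(\HH^\I)$.
So the overlap reveals the line.

In $\GG^\I$ the nodes $\omega_I$ and $\omega_J$ are separated both by $\emptyset$ and by $\{2\}$, while each is connected to $2$ given $\emptyset$.
For a regular Gaussian distribution with one real coordinate per node, the two separations force $\operatorname{Cov}(X_{\omega_I},X_2)\operatorname{Cov}(X_{\omega_J},X_2)=0$.
Every MAG has a faithful distribution of this kind (Lemma~\ref{lem: MAG}), so $\GG^\I$ is not Markov equivalent to any MAG.
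\end{example}

The second effect occurs when the overlap contains a whole line.

\begin{example}
\label{ex: linked}
Take two targets $I=J=\{1,2,3,4\}$ and the graphs
\[
\GG_1:\ 1-2,\ \ 3\rightarrow4;\qquad
\GG_2:\ 1\rightarrow2,\ \ 3-4;\qquad
\GG_3:\ 1\rightarrow2,\ \ 3\rightarrow4.
\]
Any two of them satisfy (S).
No set $C$ separates $\omega_I$ from $\omega_J$ in $\GG_1^\I$: if $C$ contains $1$ or $2$ then it opens a collider between them, and otherwise $\omega_I\rightarrow1-2\leftarrow\omega_J$ is connecting.
The same holds in $\GG_2^\I$, while in $\GG_3^\I$ the empty set separates them.
Theorem~\ref{thm: main} will show that $\GG_1$ and $\GG_2$ are $\I$-Markov equivalent.
So here the overlap reveals that a line is present, but not where it is.
\end{example}

\begin{definition}
\label{def: linked}
A pair of targets $I,J$ is \emph{linked} in $\GG$ if $I\cap J$ contains both endpoints of some line of $\GG$.
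A node is \emph{exposed} in $\GG$ if it lies in $I\cap J$ for some pair of targets that is not linked in $\GG$.
A line of $\GG$ is \emph{exposed} if at least one of its endpoints is exposed.
\end{definition}

The information carried by the targets one at a time is recorded in an auxiliary summary graph.

\begin{definition}
\label{def: plus}
For a summary graph $\GG$, the graph $\GG^+$ is obtained from $\GG^\I$ by replacing $\omega_I\rightarrow i$ with $\omega_I-i$ whenever $i\in\sa(\GG)$, and then joining every two nodes of $W$ by a line.
\end{definition}

The first step is the passage to the anterior graph of \cite{SL14}, which is also used in \cite{Sol19}.
Making the intervention nodes pairwise adjacent is a device from Joint Causal Inference \cite{MMC20}, where it is done with arcs.
In general $\GG^+$ is not Markov equivalent to $\GG^\I$.
Our main result is as follows.

\begin{theorem}
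\label{thm: main}
Let $\GG$ and $\HH$ be summary graphs on $[p]$, and let $\I$ be any collection of targets.
The following are equivalent:
\begin{enumerate}[1.]
\item $\GG$ and $\HH$ are $\I$-Markov equivalent.
\item $\GG$ and $\HH$ are $\I'$-Markov equivalent for every subcollection $\I'\subset\I$ with at most two members.
\item The following three conditions hold:
\begin{enumerate}[(a)]
\item the MAGs $\overline{\GG^+}$ and $\overline{\HH^+}$ have the same adjacencies and the same colliders with order;
\item the same pairs of targets are linked in $\GG$ and in $\HH$;
\item $\GG$ and $\HH$ have the same exposed lines.
\end{enumerate}
\end{enumerate}
These conditions can be checked in time polynomial in $p$ and $|\I|$.
\end{theorem}

From now on, (a), (b) and (c) refer to these three conditions.
In Example~\ref{ex: exposed} only (c) fails, and for $\GG_1$ and $\GG_3$ in Example~\ref{ex: linked} only (b) fails.
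So neither can be dropped, and ``two'' cannot be replaced by ``one'' in statement 2.
For AGs, condition (a) turns out to be exactly (S).

\begin{corollary}
\label{cor: ancestral}
Let $\GG$ and $\HH$ be AGs on $[p]$, and let $\I$ be any collection of targets.
The following are equivalent:
\begin{enumerate}[1.]
\item $\GG$ and $\HH$ are $\I$-Markov equivalent.
\item $\overline{\GG}$ and $\overline{\HH}$ are $\I$-Markov equivalent.
\item Condition \textup{(S)} holds, and $\GG$ and $\HH$ have the same linked pairs and the same exposed lines.
\end{enumerate}
\end{corollary}

If no selection adjacent node lies in two targets, then no pair is linked and no line is exposed, and we recover Theorem~\ref{thm: solus}.

\begin{remark}
For a summary graph that is not ancestral, the MAG must be formed after the intervention nodes are added.
If $\GG$ has both $1\rightarrow2$ and $1\leftrightarrow2$, then $\overline{\GG}$ is $1\rightarrow2$.
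For $\I=\{\{1\}\}$, the triple $\langle\omega_{\{1\}},2\mid1\rangle$ lies in $\J(\overline{\GG}^\I)$ but not in $\J(\GG^\I)$.
\end{remark}

By Example~\ref{ex: exposed}, Theorem~\ref{thm: main} cannot be proved by replacing $\GG^\I$ with an equivalent MAG.
Instead, we show that $\GG^\I$ is Markov equivalent to a summary graph together with a set of arrows between some of its sources.
Under (a)--(c), the summary graphs obtained from $\GG$ and $\HH$ are Markov equivalent and the added arrows are the same.
A connecting path can then be transferred from one graph to the other piece by piece.

\section{$\I$-Markov Equivalence for Ribbonless Graphs}
\label{sec: ribbonless}

Ancestral, summary and ribbonless graphs describe the same family of independence models \cite[Section 4.3]{SL14}.
One might therefore expect Theorem~\ref{thm: main} to extend to RGs.
The next result shows that, unless $\mathrm{P}=\mathrm{NP}$, no characterization for RGs can be checked in polynomial time.

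\begin{theorem}
\label{thm: hard}
Deciding whether two LMGs $\GG$ and $\HH$ are $\I$-Markov equivalent is coNP-complete.
It remains so when all of the following hold:
\begin{enumerate}[1.]
\item $\GG$ and $\HH$ are simple RGs without directed cycles, each with two lines;
\item $\I$ has two members, and neither contains a selection adjacent node;
\item $\GG$ and $\HH$ are Markov equivalent, and they are $\{I\}$-Markov equivalent for each $I\in\I$.
\end{enumerate}
\end{theorem}

In particular, the hardness persists under the assumption on the targets made in Theorem~\ref{thm: solus}.
The reduction to pairs of targets also fails for RGs, and this needs no assumption from complexity theory.

\begin{proposition}
\label{prop: nonlocal}
For every $n\geq2$ there are two simple RGs and a collection $\I$ of $n$ targets such that the graphs are not $\I$-Markov equivalent, but are $\I'$-Markov equivalent for every proper subcollection $\I'\subsetneq\I$.
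\end{proposition}

Both results use the pair of graphs in Figure~\ref{fig: gadget}, attached to an ADMG $\B$ at two sources $v$ and $z$.
Two targets contain $u_1$ and $u_2$.
In $\B_1$, a connecting path between their intervention nodes can enter at $u_1$, cross $\B$ from $v$ to $z$, and leave at $u_2$.
In $\B_2$ the corresponding route would have to visit $u_2$ twice.
We show that this is the only way in which the two interventional graphs can differ.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,scale=0.85,vx/.style={circle,draw,inner sep=1pt,minimum size=16pt}]
\node[vx] (v) at (1.5,0) {$v$};
\node[vx] (u1) at (0.6,1.5) {$u_1$};
\node[vx] (u2) at (2.4,1.5) {$u_2$};
\node[vx] (w1) at (0,0) {$w_1$};
\node[vx] (w2) at (3,0) {$w_2$};
\node[vx] (y) at (4.2,1.5) {$y$};
\node[vx] (z) at (4.2,0) {$z$};
\draw[->] (v)--(u1); \draw[->] (v)--(u2);
\draw[->] (u1)--(w1); \draw[->] (u2)--(w2);
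\draw[->] (u2)--(y); \draw (y)--(z);
\draw (v)--(w1); \draw[->] (v)--(w2);
\node at (2.1,-0.9) {$\B_1$};
\begin{scope}[xshift=7cm]
\node[vx] (v) at (1.5,0) {$v$};
\node[vx] (u1) at (0.6,1.5) {$u_1$};
\node[vx] (u2) at (2.4,1.5) {$u_2$};
\node[vx] (w1) at (0,0) {$w_1$};
\node[vx] (w2) at (3,0) {$w_2$};
\node[vx] (y) at (4.2,1.5) {$y$};
\node[vx] (z) at (4.2,0) {$z$};
\draw[->] (v)--(u1); \draw[->] (v)--(u2);
\draw[->] (u1)--(w1); \draw[->] (u2)--(w2);
\draw[->] (u2)--(y); \draw (y)--(z);
\draw[->] (v)--(w1); \draw (v)--(w2);
\node at (2.1,-0.9) {$\B_2$};
\end{scope}
\end{tikzpicture}
\caption{The edges added to an ADMG $\B$ to form the RGs $\B_1$ and $\B_2$. Of the nodes shown, only $v$ and $z$ belong to $\B$.}
\label{fig: gadget}
\end{figure}

\section{Distributions and the $\I$-Markov Property}
\label{sec: distributions}

An interventional graph can be read probabilistically in two ways.
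If the nodes of $W$ are random variables, then $\GG^\I$ constrains a single joint distribution.
This distribution is \emph{Markov} to $\GG^\I$ if it satisfies all the CI relations in $\J(\GG^\I)$, and \emph{faithful} if it satisfies exactly these.
If the nodes of $W$ are parameters, then $\GG^\I$ constrains a family of distributions, as follows.

\begin{definition}[{\cite[Definition 3.6]{YKU18}, \cite[Definition 7]{Sol19}}]
\label{def: I-Markov}
Let $f^{(\emptyset)}$ and $f^{(I)}$, $I\in\I$, be strictly positive densities on $\mathbb{R}^p$.
They have the \emph{$\I$-Markov property} for $\GG$ if each of them is Markov to $\GG$, and
\[
f^{(I)}(x_B\mid x_C)=f^{(\emptyset)}(x_B\mid x_C)
\quad\text{whenever}\quad
\langle\omega_I,B\mid C\cup W\setminus\{\omega_I\}\rangle\in\J(\GG^\I)
\]
for $I\in\I$ and disjoint $B,C\subset[p]$.
We write $\PP_\I(\GG)$ for the set of all such families.
\end{definition}

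The cited definitions are stated for DAGs and ADMGs, and we use them unchanged for summary graphs.

\begin{theorem}
\label{thm: distributions}
Let $\GG$ and $\HH$ be summary graphs on $[p]$, and let $\I$ be any collection of targets.
\begin{enumerate}[1.]
\item Some regular Gaussian distribution, with a vector-valued variable at each node, is faithful to $\GG^\I$.
Hence, allowing vector-valued variables, the same distributions are Markov to $\GG^\I$ and to $\HH^\I$ if and only if \textup{(a)}, \textup{(b)} and \textup{(c)} hold.
\item $\PP_\I(\GG)=\PP_\I(\HH)$ if and only if \textup{(a)} holds.
For AGs, this is the case if and only if \textup{(S)} holds.
\end{enumerate}
\end{theorem}

Thus (b) and (c) measure exactly the difference between the two readings.
By Example~\ref{ex: exposed}, scalar Gaussian variables do not suffice in part 1.
Part 2 is close to known results and is included for comparison.
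Its proof follows the pattern of \cite{YKU18,KJSB19,Sol19}, and \cite[Proposition 2]{HPL26} is its graphical counterpart for DAGs with latent and selection variables and single-variable targets.

\begin{remark}
We use the $\I$-Markov property rather than the invariance of the head--tail factors in \cite[Section 4]{Sol19}, because the latter can be strictly stronger, contrary to \cite[Theorem 4]{Sol19}.
Let $\GG$ have the edges $1\leftrightarrow2\leftrightarrow3$ and $1\rightarrow3$, and let $I=\{1\}$.
The head $\{2,3\}$ has tail $\{1\}$ and is disjoint from $I$, so invariance of its factor forces $f(x_2\mid x_1)$ to be invariant.
But $\omega_I\rightarrow1\leftrightarrow2$ is connecting given $\{1\}$, so this conditional density is not invariant in the member of $\PP_\I(\GG)$ constructed in Appendix~\ref{app: distributions}.
\end{remark}

\section{Discussion}
\label{sec: discussion}

For arbitrary targets, $\I$-Markov equivalence has a graphical characterization and a polynomial-time test on summary graphs, and so on AGs and ADMGs.
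On RGs and on LMGs it is coNP-complete.
The contrast comes from arrowheads that point to lines.
In an RG they can be removed without changing the observational model \cite[Proposition 1]{SL14}, but two of them suffice to make the interventional problem hard.

Our reduction uses two overlapping targets.
We have not determined the complexity for RGs with a single target, or with pairwise disjoint targets.
It would also be useful to have complete orientation rules for the classes in Theorem~\ref{thm: main}.
Example~\ref{ex: linked} shows that their members can share a constraint, the presence of a line in $I\cap J$, without sharing any particular line.

\appendix

\section{Preliminary Results on Summary Graphs}
\label{app: preliminaries}

\subsection{Known results}
We use two characterizations of Markov equivalence for MAGs.

\begin{theorem}[{\cite{SR97}, \cite[Theorem 3.7]{ARS09}}]
\label{thm: MAG equivalence}
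For two MAGs on the same nodes, the following are equivalent:
\begin{enumerate}[1.]
\item They are Markov equivalent.
\item They have the same adjacencies and v-structures, and whenever a path is discriminating for $b$ in both, $b$ is a collider on it in both or in neither.
\item They have the same adjacencies and the same colliders with order.
\end{enumerate}
Moreover, Markov equivalence of MAGs can be decided in polynomial time \cite{ARS09}.
\end{theorem}

The next lemma is also known; see \cite{ARS09,HE20}.
We derive from \cite{RS02} the form that we need.

\begin{lemma}
\label{lem: MAG}
Let $\LL$ be a summary graph.
Then $\overline{\LL}$ is a MAG with $\overline{\LL}\approx\LL$.
It has the same lines and the same ancestor relation as $\LL$, and every source of $\LL$ is a source of $\overline{\LL}$.
Some regular Gaussian distribution with one real coordinate per node is faithful to $\LL$.
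\end{lemma}

\begin{proof}
Form a DAG $\D$ by replacing each arc $i\leftrightarrow j$ with $i\leftarrow\lambda\rightarrow j$ and each line $i-j$ with $i\rightarrow\sigma\leftarrow j$.
Let $\Lambda$ and $\Sigma$ be the sets of new nodes of the two kinds.
The nodes of $\sa(\LL)$ are sources, so they are never colliders, and $\an_\D(\Sigma)=\Sigma\cup\sa(\LL)$.
Hence a path of $\LL$ is connecting given $C$ if and only if the corresponding path of $\D$ is connecting given $C\cup\Sigma$.

By \cite[Theorems 4.2 and 4.18, Corollary 4.19]{RS02}, the model obtained from $\D$ by marginalizing $\Lambda$ and conditioning on $\Sigma$ is the model of the following MAG.
Two nodes $i,j$ are adjacent if they are joined in $\D$ by a path with all noncolliders in $\Lambda$ and all colliders in $\an_\D(\{i,j\}\cup\Sigma)$.
The edge has a tail at $i$ if and only if $i\in\an_\D(\{j\}\cup\Sigma)$.
These paths correspond to the inducing paths of $\LL$, and the condition for a tail says that $i\in\an_\LL(j)\cup\sa(\LL)$.

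If $i$ is a source of $\LL$, then an inducing path from $i$ to $j$ either is a line or starts with an arrow $i\rightarrow q$ where $q\in\an_\LL(j)$.
So, for adjacent pairs not joined by a line of $\LL$, the edge has a tail at $i$ if and only if $i\in\an_\LL(j)$, and this always holds when $i$ is a source.
Thus the MAG is $\overline{\LL}$ and sources are preserved.
The claims about lines and ancestors follow from the definition of $\overline{\LL}$.

Finally, every DAG has a faithful regular Gaussian distribution \cite[Theorem 3.2]{SGS00}.
Take one for $\D$, condition on $X_\Sigma=0$, and marginalize $X_\Lambda$.
\end{proof}

\subsection{Deleting lines and adding arrows}
We write $\LL-F$ and $\LL+F$ for the graph $\LL$ with a set $F$ of edges deleted or added.
The next two lemmas give conditions under which these operations preserve Markov equivalence.

\begin{lemma}
\label{lem: deleting}
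Let $\LL\approx\LL'$ be summary graphs, and let $F$ be a set of lines belonging to both.
Suppose that, for each line $i-j$ in $F$ and each node $k$, we have $i\rightarrow k\leftarrow j$ in $\overline{\LL}$ if and only if we have it in $\overline{\LL'}$.
Then $\LL-F\approx\LL'-F$.
\end{lemma}

\begin{proof}
An inducing path with an inner node contains no line and cannot join two sources.
Hence $\overline{\LL-F}=\overline{\LL}-F$, and likewise for $\LL'$.
We verify statement 2 of Theorem~\ref{thm: MAG equivalence} for these two MAGs, using that it holds for $\overline{\LL}$ and $\overline{\LL'}$.

The adjacencies clearly agree.
The v-structures of $\overline{\LL}-F$ are those of $\overline{\LL}$ together with the colliders $i\rightarrow k\leftarrow j$ for which $i-j$ is in $F$.
So the v-structures agree by hypothesis.
Now let $\langle v_0,\ldots,v_m,b,c\rangle$ be discriminating in both $\overline{\LL}-F$ and $\overline{\LL'}-F$.
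The node $c$ has a parent, so it is not an endpoint of a line in $F$.
The path is therefore discriminating in both $\overline{\LL}$ and $\overline{\LL'}$, and $b$ is a collider on it in both or in neither.
\end{proof}

\begin{lemma}
\label{lem: gluing}
Let $\LL$ and $\LL'$ be summary graphs on the same nodes, let $R$ be a set of nodes that are sources in both, and let $F$ be a set of arrows with both endpoints in $R$.
Suppose that
\begin{enumerate}[(i)]
\item $\LL$ and $\LL'$ agree on every triple $\langle a,b\mid C\rangle$ with $R\setminus\{a,b\}\subset C$, and
\item for every arrow $r\rightarrow u$ in $F$, we have $\de_{\LL+F}(u)=\de_{\LL'+F}(u)$.
\end{enumerate}
Then $\LL+F\approx\LL'+F$.
\end{lemma}

\begin{proof}
In both graphs every arrow into $R$ starts in $R$.
So a directed path that starts outside $R$ stays outside $R$ and uses no arrow of $F$.

Let $\pi$ connect $a$ and $b$ given $C$ in $\LL+F$.
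By symmetry, it suffices to find such a path in $\LL'+F$.
Cut $\pi$ at each of its inner nodes that lies in $R$.
Each piece is either a single arrow of $F$ or a path of $\LL$ with no inner node in $R$.

Let $\rho$ be a piece of the second kind, with endpoints $x,y\in R\cup\{a,b\}$, and put $C':=(C\cup R)\setminus\{x,y\}$.
The noncolliders of $\rho$ lie outside $C'$.
Each collider of $\rho$ has a directed path in $\LL$ to a node of $C\setminus R$, and $C\setminus R\subset C'$ because $a,b\notin C$.
So $\rho$ is connecting given $C'$ in $\LL$.
By (i), some path $\rho'$ connects $x$ and $y$ given $C'$ in $\LL'$.
No inner node of $\rho'$ lies in $R$, since it would be a noncollider in $C'$.
The noncolliders of $\rho'$ lie outside $C$, and each collider has a descendant in $C'\setminus R\subset C$.
So all inner nodes of $\rho'$ are open given $C$.

Replace every such piece $\rho$ by $\rho'$.
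A node at which we cut is a collider exactly when both adjoining pieces are arrows of $F$ pointing to it.
This is unaffected by the replacement, so by (ii) the node remains open.
We obtain a walk from $a$ to $b$ in $\LL'+F$ on which every inner occurrence is open given $C$ and no node of $R$ is repeated.

Take a shortest walk with these two properties, and suppose that a node $x$ occurs twice on it.
Then $x\notin R$.
Delete the part between the two occurrences.
If one of them is an end of the walk, then the shorter walk still has both properties.
Otherwise we must check that the merged occurrence of $x$ is open.
If it is a noncollider, then so was one of the two original occurrences, and $x\notin C$.
If it is a collider, then the walk entered the first occurrence of $x$ through an arrowhead of $\LL'$.
No arrowhead of $\LL'$ meets a line, so from there the walk follows forward arrows of $\LL'$ until it reaches a collider, possibly at once.
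This happens before the second occurrence of $x$, because $\LL'$ has no directed cycle.
Hence $x$ is an ancestor of $C$.
In each case we contradict minimality, so the walk is a connecting path.
\end{proof}

\section{Lemmata and Proofs for Section~\ref{sec: summary}}
\label{app: summary}

In all graphs on $[p]\cup W$ built from $\GG$ in this appendix, the nodes of $W$ are sources.
So they are never colliders, and a node of $[p]$ is an ancestor of a set $C$ if and only if it lies in $\an_\GG(C\cap[p])$.
In particular, conditioning on a node of $W$ has the same effect as deleting it.
That is, for any LMG $\GG$ and any $\I'\subset\I$,
\begin{equation}
\label{eqn: restriction}
\langle a,b\mid C\rangle\in\J(\GG^{\I'})
\iff
\langle a,b\mid C\cup(W_\I\setminus W_{\I'})\rangle\in\J(\GG^\I)
\end{equation}
for all triples on the nodes of $\GG^{\I'}$.
For the rest of this appendix, $\GG$ and $\HH$ are summary graphs on $[p]$.

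Call a triple $\langle a,b\mid C\rangle$ \emph{basic} if $b\in[p]$ and $W\setminus\{a\}\subset C$.
These are the triples relevant to Definition~\ref{def: I-Markov}.

\begin{lemma}
\label{lem: basic}
The graphs $\GG^\I$ and $\GG^+$ agree on all basic triples.
Moreover, the following are equivalent: condition \textup{(a)}; $\GG^+\approx\HH^+$; and agreement of $\GG^\I$ and $\HH^\I$ on all basic triples.
Each of them implies $\GG\approx\HH$.
\end{lemma}

\begin{proof}
A path that is connecting for a basic triple contains no node of $W$ except possibly $a$.
Such paths in $\GG^\I$ and in $\GG^+$ correspond to each other.
They can differ only in the mark of the first edge at the second node $x$, and only if $x\in\sa(\GG)$.
If this $x$ is an inner node, then the next edge belongs to $\GG$ and has a tail at $x$, so $x$ is a noncollider in both graphs.
This proves the first claim.

Condition (a) is equivalent to $\GG^+\approx\HH^+$ by Lemma~\ref{lem: MAG} and Theorem~\ref{thm: MAG equivalence}.
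By the first claim, it implies agreement on basic triples.
Conversely, suppose that $\GG^\I$ and $\HH^\I$ agree on basic triples.
Then so do $\GG^+$ and $\HH^+$.
They also agree on $\langle a,b\mid C\rangle$ when $a,b\in W$, since these nodes are adjacent.
Lemma~\ref{lem: gluing}, with $R=W$ and $F=\emptyset$, gives $\GG^+\approx\HH^+$.
The last claim follows from \eqref{eqn: restriction} with $\I'$ empty.
\end{proof}

A linked pair behaves exactly as if its intervention nodes were joined by a line.

\begin{lemma}
\label{lem: adding lines}
Let $\K$ be obtained from $\GG^\I$ by adding some lines between nodes of $W$, and let $I,J$ be linked in $\GG$.
Then adding the line $\omega_I-\omega_J$ to $\K$ does not change $\J(\K)$.
\end{lemma}

\begin{proof}
The new line does not change the ancestor relation, so connecting paths of $\K$ remain connecting.
Conversely, let $\pi$ connect $a$ and $b$ given $C$ and use the new line, from $\omega_I$ to $\omega_J$ say.
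Let $x-y$ be a line of $\GG$ with $x,y\in I\cap J$.
We find a connecting path in $\K$.
In doing so we may exchange $x$ and $y$, and we may reverse $\pi$ while exchanging $I$ and $J$.

Suppose first that $x\in C$.
If $x$ is not on $\pi$, replace the new line by $\omega_I\rightarrow x\leftarrow\omega_J$.
Otherwise $x$ is a collider on $\pi$, and we may assume that it lies on $\pi[a,\omega_I]$.
Then take $\pi[a,x]$, followed by $x\leftarrow\omega_J$ and $\pi[\omega_J,b]$.

Suppose next that $x,y\notin C$.
If neither is on $\pi$, replace the new line by $\omega_I\rightarrow x-y\leftarrow\omega_J$.
Otherwise we may assume that $\pi[a,\omega_I]$ meets $\{x,y\}$ and that it meets $x$ first.
If $y$ lies on $\pi[\omega_J,b]$, take $\pi[a,x]$, followed by $x-y$ and $\pi[y,b]$.
If it does not, take $\pi[a,x]$, followed by $x-y\leftarrow\omega_J$ and $\pi[\omega_J,b]$.
On each of these paths $x$ and $y$ are endpoints or noncolliders, so the path is connecting.
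\end{proof}

\begin{lemma}
\label{lem: separator}
Let $\I=\{I,J\}$.
If this pair is linked in $\GG$, then no set separates $\omega_I$ and $\omega_J$ in $\GG^\I$.
Otherwise they are separated by $C:=\sa(\GG)\setminus(I\cap J)$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem: adding lines}.
For the second, suppose that the path $\langle\omega_I,v_1,\ldots,v_n,\omega_J\rangle$ is connecting given $C$.
The nodes of $C$ are sources of $\GG$, so $\an_\GG(C)=C$.
A collider on the path would thus lie in $C$ and have both its neighbors in $W$.
It would then lie in $I\cap J$, which is disjoint from $C$.
So the path has no collider.
Hence $n\geq2$, and the edge between $v_1$ and $v_2$ has a tail at $v_1$.
If this edge were $v_1\rightarrow v_2$, then all later edges would be forward arrows, contradicting $v_n\leftarrow\omega_J$.
So it is a line, and $v_1,v_2\in\sa(\GG)\setminus C\subset I\cap J$.
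The pair is therefore linked.
\end{proof}

\begin{lemma}
\label{lem: descendants}
Suppose that $\GG\approx\HH$, that $u$ is a source of both graphs, and that the lines at $u$ are the same in both.
Then $\de_\GG(u)=\de_\HH(u)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem: MAG} we may assume that $\GG$ and $\HH$ are MAGs, so that they have the same adjacencies and v-structures.
Let $u=x_0\rightarrow x_1\rightarrow\cdots\rightarrow x_n$ be a shortest directed path in $\GG$ from $u$ to a node $x_n\neq u$.
For $0<i<n$, the nodes $x_{i-1}$ and $x_{i+1}$ are nonadjacent, since in an AG an edge between them would have to be $x_{i-1}\rightarrow x_{i+1}$.
So $\langle x_{i-1},x_i,x_{i+1}\rangle$ is not a collider in $\HH$ either.

In $\HH$ the edge between $u$ and $x_1$ has a tail at $u$ and is not a line, so it is $u\rightarrow x_1$.
If $x_{i-1}\rightarrow x_i$ is in $\HH$ and $i<n$, then the next edge has a tail at $x_i$ and is not a line, so it is $x_i\rightarrow x_{i+1}$.
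By induction, $x_n\in\de_\HH(u)$.
The other inclusion is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
Statement 1 implies statement 2 by \eqref{eqn: restriction}.

\subsubsection{Statement 2 implies statement 3}
By \eqref{eqn: restriction}, each basic triple corresponds to a triple for a subcollection with at most one member.
So $\GG^\I$ and $\HH^\I$ agree on basic triples, and (a) follows from Lemma~\ref{lem: basic}.
Condition (b) follows by applying Lemma~\ref{lem: separator} to each pair of targets.
In particular, the same nodes are exposed in both graphs.

To prove (c), let $u-v$ be a line of $\GG$ with $u\in I\cap J$, where the pair $I,J$ is not linked.
By symmetry, it suffices to show that $u-v$ is a line of $\HH$.
Since the pair is not linked, $v\notin I\cap J$, and we may assume that $v\notin J$.
The graph $\overline{\GG^+}$ contains $\omega_J-u-v$.
Its nodes $\omega_J$ and $v$ are nonadjacent, because they are sources that are not joined by a line.
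By (a), $\langle\omega_J,u,v\rangle$ is a path of $\overline{\HH^+}$ and is not a collider there.

Suppose that the edge between $u$ and $v$ in $\overline{\HH^+}$ had an arrowhead at $u$.
Then $u$ would lie on no line.
As $\omega_J$ is a source, we would have $\omega_J\rightarrow u$, and the path would be a collider.
So the edge is $u-v$ or $u\rightarrow v$.
In the second case $u\in\an_\HH(v)$, by Lemma~\ref{lem: MAG}.
The set $C=\sa(\GG)\setminus(I\cap J)$ contains $v$, so $\omega_I\rightarrow u\leftarrow\omega_J$ is connecting given $C$ in $\HH^{\{I,J\}}$.
But $C$ separates $\omega_I$ and $\omega_J$ in $\GG^{\{I,J\}}$ by Lemma~\ref{lem: separator}, contradicting statement 2.
Hence $u-v$ is a line of $\overline{\HH^+}$, and so of $\HH$.

\subsubsection{Statement 3 implies statement 1}
Let $Z$ be the set of nodes that are both exposed and selection adjacent.
By (b) and (c), this set is the same for $\GG$ and $\HH$, and so are the lines meeting it.
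Put
\begin{align*}
F_0&:=\{\omega_I-\omega_J: I,J\text{ a pair that is not linked}\}\cup\{\omega_I-u: I\in\I,\ u\in I\cap Z\},\\
F&:=\{\omega_I\rightarrow u: I\in\I,\ u\in I\cap Z\}.
\end{align*}
The lines of $F_0$ belong to both $\GG^+$ and $\HH^+$.
Consider the summary graphs $\GG^\circ:=\GG^+-F_0$ and $\HH^\circ:=\HH^+-F_0$.
We prove in three steps that
\[
\GG^\I\approx\GG^\circ+F\approx\HH^\circ+F\approx\HH^\I.
\]

\emph{Step 1: $\GG^\I\approx\GG^\circ+F$, and likewise for $\HH$.}
Let $\K$ be $\GG^\I$ with the line $\omega_I-\omega_J$ added for every linked pair.
Repeated use of Lemma~\ref{lem: adding lines} gives $\GG^\I\approx\K$.
The graph $\GG^\circ+F$ arises from $\K$ by replacing $\omega_I\rightarrow x$ with $\omega_I-x$ whenever $x\in\sa(\GG)\setminus Z$.
Every edge of $\GG$ at such an $x$ has a tail there.
So corresponding paths of the two graphs have the same colliders, unless they contain a subpath $\langle\omega_I,x,\omega_J\rangle$ with $x\in\sa(\GG)\setminus Z$.
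In that case $x$ is not exposed, so $I,J$ is linked, and the subpath can be replaced by the line $\omega_I-\omega_J$.
A shortest connecting path between two given nodes in either graph therefore has no such subpath, and is connecting in the other graph as well.

\emph{Step 2: $\GG^\circ\approx\HH^\circ$.}
We have $\GG^+\approx\HH^+$ by Lemma~\ref{lem: basic}, so it suffices to verify the hypothesis of Lemma~\ref{lem: deleting} for $F_0$.
Let $i-j$ be in $F_0$, and suppose that $i\rightarrow k\leftarrow j$ in $\overline{\GG^+}$.
Then $k\in[p]\setminus\sa(\GG)$.
In $\overline{\HH^+}$ the node $k$ is adjacent to the sources $i$ and $j$.
Since no arrowhead meets a line, we have either $i\rightarrow k\leftarrow j$ or $i-k-j$ there.

Suppose that the latter holds, so that both edges are lines of $\HH^+$.
If $i=\omega_I$ and $j\in Z$, then $j-k$ is an exposed line of $\HH$, and (c) gives $k\in\sa(\GG)$.
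If $i=\omega_I$ and $j=\omega_J$ for a pair that is not linked, then $k\in I\cap J\cap\sa(\HH)$, so $k\in Z\subset\sa(\GG)$.
Both conclusions are false, so $i\rightarrow k\leftarrow j$ in $\overline{\HH^+}$.
The converse is symmetric.

\emph{Step 3: $\GG^\circ+F\approx\HH^\circ+F$.}
We apply Lemma~\ref{lem: gluing} with $R=W\cup Z$, which consists of sources of both $\GG^\circ$ and $\HH^\circ$.
Hypothesis (i) holds by Step 2.
The descendants of a node $u\in Z$ in the two graphs are $\de_\GG(u)$ and $\de_\HH(u)$.
Since $\GG\approx\HH$ by Lemma~\ref{lem: basic}, these sets are equal by Lemma~\ref{lem: descendants}.
This is hypothesis (ii), and statement 1 follows.

\subsubsection{Running time}
Two nonadjacent nodes $i,j$ are joined by an inducing path if and only if some connected component of the graph of arcs on $\an(\{i,j\})\setminus\{i,j\}$ receives an arrowhead from each of $i$ and $j$.
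So $\overline{\GG^+}$ and $\overline{\HH^+}$, which have $p+|\I|$ nodes, can be computed in polynomial time.
Condition (a) can then be decided in polynomial time by Theorem~\ref{thm: MAG equivalence}.
Conditions (b) and (c) require one pass through the lines for each pair of targets.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor: ancestral}}
We first compare conditions (a) and (S).

\begin{lemma}
\label{lem: S}
If $\GG$ and $\HH$ are AGs, then \textup{(a)} holds if and only if \textup{(S)} holds.
\end{lemma}

\begin{proof}
Suppose that an inducing path of $\GG^+$ from a node of $W$ to a node $j$ has an inner node.
Its last inner node $q$ is then an ancestor of $j$, so $j\in[p]$.
The edge between $q$ and $j$ has an arrowhead at $q$, which is impossible in an AG.
So the inducing paths of $\GG^+$ are those of $\GG$ and the edges meeting $W$, and $\overline{\GG^+}=(\overline{\GG})^+$.

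Call a collider \emph{trivial} if both its endpoints lie in $W$.
The graphs $\overline{\GG}^\I$ and $(\overline{\GG})^+$ have the same nontrivial colliders, and the same adjacencies except within $W$.
In either graph, consider a discriminating path $\langle v_0,\ldots,v_m,b,c\rangle$ on which $b$ is a collider.
None of $v_1,\ldots,v_m,b,c$ is a source, so they all lie in $[p]$.
Thus the two graphs have the same paths of this kind, and these paths contain no trivial collider.
It follows that they have the same nontrivial colliders with order.
In $(\overline{\GG})^+$ a trivial collider is not a v-structure, so it has no order.
In $\overline{\GG}^\I$ the trivial colliders are the v-structures $\langle\omega_I,x,\omega_J\rangle$ with $x\in I\cap J$, and these do not depend on $\GG$.

Hence (a) holds if and only if $\overline{\GG}^\I$ and $\overline{\HH}^\I$ have the same adjacencies and the same colliders with order.
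Both (a) and (S) imply $\overline{\GG}\approx\overline{\HH}$, the former by Lemma~\ref{lem: basic}.
So we may assume that $\overline{\GG}$ and $\overline{\HH}$ have the same adjacencies and colliders with order.
The colliders with order of $\overline{\GG}^\I$ are the disjoint union of those of $\overline{\GG}$ and the $\I$-colliders with order, and likewise for $\HH$.
The lemma follows.
\end{proof}

Theorem~\ref{thm: main} and Lemma~\ref{lem: S} show that statements 1 and 3 of the corollary are equivalent.
Passing from $\GG,\HH$ to $\overline{\GG},\overline{\HH}$ changes neither the lines nor condition (S).
So statements 2 and 3 are equivalent as well.
\hfill$\square$

\section{Lemmata and Proofs for Section~\ref{sec: ribbonless}}
\label{app: ribbonless}

We begin with a way of rerouting connecting paths in any LMG.

\begin{lemma}
\label{lem: splice}
Let $\pi$ connect $a$ and $b$ given $C$, and let $r$ and $r'$ be distinct sources that occur on $\pi$ in this order.
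Let $\sigma$ be a path from $r$ to $r'$ whose inner nodes are all colliders in $\an(C)$.
Then $a$ and $b$ are connected given $C$ by a path made of an initial part of $\pi[a,r]$, a part of $\sigma$, and a final part of $\pi[r',b]$.
\end{lemma}

\begin{proof}
Let $x$ be the first node of $\pi[a,r]$ on $\sigma$, and let $x'$ be the last node of $\pi[r',b]$ on $\sigma$.
Then $x\neq x'$, and $\pi[a,x]$, the part of $\sigma$ between $x$ and $x'$, and $\pi[x',b]$ form a path.
Only $x$ and $x'$ need to be checked, and by symmetry we consider $x\neq a$.
If $x=r$, it is a noncollider outside $C$.
Otherwise $x\in\an(C)$ and both edges of $\sigma$ at $x$ have arrowheads there.
If $x$ is a collider on the new path, it is open.
If not, then the preceding edge of $\pi$ has a tail at $x$, so $x\notin C$ and it is again open.
\end{proof}

Let $\B$ be a simple ADMG with two distinct sources $v$ and $z$.
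For $k\in\{1,2\}$, let $\B_k$ be obtained from $\B$ by adding the nodes $u_1,u_2,w_1,w_2,y$ and the edges
\[
v\rightarrow u_1\rightarrow w_1,\qquad
v\rightarrow u_2\rightarrow w_2,\qquad
u_2\rightarrow y-z,\qquad
v-w_k,\qquad
v\rightarrow w_{3-k},
\]
as in Figure~\ref{fig: gadget}.
The graph $\B_k$ is simple, and it has two lines and no directed cycle.
Every node with a descendant on a line is among $v,z,u_1,u_2,w_k,y$, and each of these has at most one arrowhead.
So $\B_k$ is an RG.

Let $\I$ be a collection with two distinguished targets $S$ and $T$, each consisting of $u_1$, $u_2$ and some nodes of $\B$.
All other targets are required to be sets of nodes of $\B$.
Write $s:=\omega_S$, $t:=\omega_T$ and $\K_k:=\B_k^\I$.
The graphs $\K_1$ and $\K_2$ have the same adjacencies and the same ancestor relation, and they differ only in marks at $w_1$ and $w_2$.
Call a path \emph{plain} if neither $w_1$ nor $w_2$ is an inner node of it.
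A plain path is connecting given $C$ in $\K_1$ if and only if it is so in $\K_2$.

\begin{lemma}
\label{lem: gadget}
Let $\{k,l\}=\{1,2\}$, and let $\pi$ be a shortest path connecting $a$ and $b$ given $C$ in $\K_k$.
Suppose that $C$ separates $a$ and $b$ in $\K_l$.
Then $k=1$, the node $w_2$ is not an inner node of $\pi$, and $\pi$ or its reverse contains a subpath
\begin{equation}
\label{eqn: exceptional}
r\rightarrow u_1\rightarrow w_1-v\ \cdots\ z-y\leftarrow u_2\leftarrow r'
\qquad\text{with }\{r,r'\}=\{s,t\}.
\end{equation}
\end{lemma}

\begin{proof}
The path $\pi$ is not plain.
Let $w_i$ be an inner node of it, and orient $\pi$ so that $u_i,w_i,v$ occur consecutively in this order.
Replacing these two edges by $u_i\leftarrow v$ gives a shorter path, which cannot be connecting.
As $v$ is a source and $u_i\notin C$, the only possible reason is that $u_i$ has become a collider and $u_i\notin\an(C)$.
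So $u_i$ is preceded on $\pi$ by a node $r\in\{s,t\}$.
Moreover $w_i\notin\an(C)$, so $w_i$ is a noncollider on $\pi$, and this forces $i=k$.

Thus $w_l$ is not an inner node of $\pi$, and $\pi$ consists of the plain path $\alpha:=\pi[a,r]$, the subpath $r\rightarrow u_k\rightarrow w_k-v$, and the plain path $\beta:=\pi[v,b]$.
If $u_l\in\an(C)$, then Lemma~\ref{lem: splice}, applied to $r\rightarrow u_l\leftarrow v$, gives a plain connecting path.
This is impossible, so $u_l\notin\an(C)$, and in particular $u_l,w_l\notin C$.
Also $a\neq w_l$, since otherwise the edge from $w_l$ to $v$ followed by $\beta$ would be a plain connecting path.

In each of the following two cases we obtain a connecting path in $\K_l$.
\begin{itemize}
\item The node $u_l$ lies on $\alpha$. Follow $\pi[a,u_l]$ and $u_l\rightarrow w_l$. Stop if $w_l=b$, and otherwise continue along $w_l-v$ and $\beta$.
\item The node $u_l$ does not lie on $\alpha$, and either $w_l=b$ or $u_l$ does not lie on $\beta$. Follow $\alpha$ and $r\rightarrow u_l\rightarrow w_l$. Stop if $w_l=b$, and otherwise continue along $w_l-v$ and $\beta$.
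\end{itemize}
So neither case occurs, which means that $u_l$ lies on $\beta$ and $w_l$ is not on $\pi$.

The path made of $\alpha$, $r\rightarrow u_l$ and $\pi[u_l,b]$ is plain, so it is not connecting.
Hence $u_l$ is a collider on it.
The node $r'$ that follows $u_l$ on $\pi$ is then a parent of $u_l$ other than $v$ and $r$, so $\{r,r'\}=\{s,t\}$.
Since $u_l\notin\an(C)$, it is a noncollider on $\pi$, and so it is preceded on $\pi$ by one of its children.
This child is not $w_l$.
Therefore $l=2$ and the child is $y$, which in turn is preceded by $z$.
\end{proof}

\begin{lemma}
\label{lem: blocked}
If $u_1,u_2\notin\an(C)$, then no path from $s$ to $t$ whose first and last inner nodes both lie in $\{u_1,u_2\}$ is connecting given $C$ in $\K_2$.
\end{lemma}

\begin{proof}
A connecting path that starts with $s\rightarrow u_1$ must continue with $u_1\rightarrow w_1\leftarrow v$, and it is blocked at $w_1$.
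So the first inner node is $u_2$, and by symmetry so is the last.
The path is then $s\rightarrow u_2\leftarrow t$, which is blocked at $u_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: hard}}

\subsubsection{Membership in coNP}
Inequivalence is certified by a triple $\langle a,b\mid C\rangle$ on which the interventional graphs disagree.
So it suffices to decide $m$-separation in an LMG in polynomial time.
First compute $\an(C)$.
Then delete every edge that has a tail at a node of $C$, and subdivide each remaining edge into two halves.
Give a half the color $x$ if it has an arrowhead at a node $x\notin\an(C)$, and give every other half a color of its own.
The connecting paths from $a$ to $b$ correspond exactly to the paths from $a$ to $b$ on which consecutive edges have different colors.
In an edge-colored undirected graph, the existence of such a path between two given nodes can be decided in polynomial time \cite{Sz03}.

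\subsubsection{The reduction}
Let $\varphi$ be a formula in conjunctive normal form with $m\geq1$ clauses.
We build $\B$ as follows.
Start with nodes $z_0,\ldots,z_m$, and put $v:=z_0$ and $z:=z_m$.
For each occurrence of a literal in the $i$th clause, add an \emph{occurrence node} $c$ with $z_{i-1}\rightarrow c\leftarrow z_i$.
A \emph{clash} is a pair $e=(c,c')$ in which $c$ is an occurrence of a variable and $c'$ is an occurrence of its negation.
For each clash, add nodes $g_e$ and $h_e$ with
\[
c\leftarrow g_e\leftrightarrow h_e\rightarrow c'.
\]
Then $\B$ is a simple ADMG in which $v$ and $z$ are sources.
Let $\I=\{S,T\}$, where
\[
S:=\{u_1,u_2\}\cup\{g_e: e\text{ a clash}\},\qquad
T:=\{u_1,u_2\}\cup\{h_e: e\text{ a clash}\}.
\]
The construction takes polynomial time, and $\B_1$, $\B_2$ and $\I$ have properties 1 and 2 of the theorem.
A path containing \eqref{eqn: exceptional} cannot be connecting when $s$ or $t$ lies in $C$.
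So property 3 follows from Lemma~\ref{lem: gadget} and \eqref{eqn: restriction}.
It remains to show that $\K_1\approx\K_2$ if and only if $\varphi$ is unsatisfiable.
Note that every edge at an occurrence node has an arrowhead there, so as an inner node of a path it is open exactly when it lies in $C$.

\subsubsection{Satisfiable formulas}
Fix a satisfying assignment, and choose a true occurrence $c_i$ in the $i$th clause for each $i$.
Let $C$ consist of $c_1,\ldots,c_m$ and of those nodes $g_e$ and $h_e$ whose child is one of them.
The ancestors of $C$ other than $s$ and $t$ are the nodes of $C\cup\{z_0,\ldots,z_m\}$.
In $\K_1$ the path
\[
s\rightarrow u_1\rightarrow w_1-z_0\rightarrow c_1\leftarrow z_1\rightarrow\cdots\rightarrow c_m\leftarrow z_m-y\leftarrow u_2\leftarrow t
\]
is connecting given $C$.

Now suppose that a path connects $s$ and $t$ given $C$ in $\K_2$ and starts with $s\rightarrow g_e$, where $e=(c,c')$.
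If $c\notin C$, then $g_e\notin\an(C)$, so the path continues with $g_e\rightarrow c$ and is blocked at $c$.
If $c\in C$, then $g_e\in C$, so the path continues with $g_e\leftrightarrow h_e$.
In this case $c'$ is false, so $c'\notin C$ and $h_e\notin\an(C)$.
The path then continues with $h_e\rightarrow c'$ and is blocked at $c'$.
Hence the first inner node of a connecting path lies in $\{u_1,u_2\}$, and by symmetry so does the last.
By Lemma~\ref{lem: blocked}, $C$ separates $s$ and $t$ in $\K_2$.
So $\K_1\not\approx\K_2$.

\subsubsection{Unsatisfiable formulas}
Let $\varphi$ be unsatisfiable, and suppose that $\K_1$ and $\K_2$ disagree on $\langle a,b\mid C\rangle$.
By Lemma~\ref{lem: gadget}, the triple lies in $\J(\K_2)$, and a connecting path $\pi$ in $\K_1$ contains \eqref{eqn: exceptional} and does not have $w_2$ as an inner node.
The subpath $\rho:=\pi[v,z]$ lies in $\B$, and all its occurrence nodes lie in $C$.

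We claim that $\rho$ contains both occurrence nodes of some clash $e$.
If $\rho$ contains a node $g_e$ or $h_e$, this holds because these nodes have degree two in $\B$.
Otherwise $\rho$ contains an occurrence from every clause.
Two of these must clash, or else setting them all to true would satisfy $\varphi$.

For this clash we have $g_e,h_e\in\an(C)$.
Apply Lemma~\ref{lem: splice} to $\pi$ and the path $s\rightarrow g_e\leftrightarrow h_e\leftarrow t$, read from $r$ to $r'$.
The resulting connecting path omits $w_1$ and does not have $w_2$ as an inner node.
It is therefore plain, and so it is connecting in $\K_2$.
This contradiction shows that $\K_1\approx\K_2$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop: nonlocal}}
Let $\B$ have the nodes $v,z,c_0,\ldots,c_{n-2}$ and only the two edges $v\rightarrow c_0$ and $z\rightarrow c_{n-2}$.
Let $\I$ consist of $S=T=\{u_1,u_2\}$ and $I_j=\{c_{j-1},c_j\}$ for $1\leq j\leq n-2$.
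Given $C=\{c_0,\ldots,c_{n-2}\}$, the path
\[
s\rightarrow u_1\rightarrow w_1-v\rightarrow c_0\leftarrow\omega_{I_1}\rightarrow\cdots\rightarrow c_{n-2}\leftarrow z-y\leftarrow u_2\leftarrow t
\]
is connecting in $\K_1$, where for $n=2$ the part from $v$ to $z$ is $v\rightarrow c_0\leftarrow z$.
By Lemma~\ref{lem: blocked}, $C$ separates $s$ and $t$ in $\K_2$.
So $\B_1$ and $\B_2$ are not $\I$-Markov equivalent.

On the other hand, every path of the form \eqref{eqn: exceptional} passes through all the nodes of $W$.
By Lemma~\ref{lem: gadget}, $\K_1$ and $\K_2$ therefore agree on every triple whose conditioning set meets $W$.
By \eqref{eqn: restriction}, $\B_1$ and $\B_2$ are $\I'$-Markov equivalent for every $\I'\subsetneq\I$.
\hfill$\square$

\section{Proofs for Section~\ref{sec: distributions}}
\label{app: distributions}

\subsection{Proof of Theorem~\ref{thm: distributions}, part 1}
For each triple $\langle a,b\mid C\rangle\notin\J(\GG^\I)$, choose a connecting path $\pi$.
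Let $\K_\pi$ be the subgraph of $\GG^\I$ on all of $[p]\cup W$ whose edges are the arrows of $\GG$ and the edges of $\pi$.
As it is a subgraph, $\J(\K_\pi)\supset\J(\GG^\I)$.
As it contains all arrows of $\GG$, the path $\pi$ is still connecting given $C$ in $\K_\pi$.

Let $u$ lie on a line of $\K_\pi$.
This line is an edge of $\pi$, and so is every edge of $\K_\pi$ with an arrowhead at $u$, since such an edge must come from $W$.
So $u$ has at most one arrowhead in $\K_\pi$ and is never a collider.
For each such $u$, replace the arrow into $u$, if there is one, by a line.
This changes neither the colliders of any path nor the ancestor relation on $[p]$, and it produces a summary graph.
By Lemma~\ref{lem: MAG}, some regular Gaussian vector $X^\pi$ is faithful to $\K_\pi$.

We now use the product construction of Geiger and Pearl \cite{GP93}.
Take the vectors $X^\pi$ to be independent, and let the variable at the node $i$ be $X_i:=(X_i^\pi)_\pi$.
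A CI relation among the $X_i$ holds if and only if it holds for every $X^\pi$.
So the CI relations of $X$ form the set $\bigcap_\pi\J(\K_\pi)=\J(\GG^\I)$.
If there is no connecting path at all, independent standard normal variables serve instead.

Thus the same distributions are Markov to $\GG^\I$ and $\HH^\I$ if and only if $\J(\GG^\I)=\J(\HH^\I)$, and Theorem~\ref{thm: main} applies.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm: distributions}, part 2}
By \eqref{eqn: restriction}, the set $\PP_\I(\GG)$ is determined by the basic triples in $\J(\GG^\I)$.
So (a) implies $\PP_\I(\GG)=\PP_\I(\HH)$, by Lemma~\ref{lem: basic}.

For the converse, let $X$ be a regular Gaussian vector, with one real coordinate per node, that is faithful to the summary graph $\GG^+$.
Let $f^{(\emptyset)}$ be the density of $X_{[p]}$ given $X_W=0$.
For $I\in\I$, let $f^{(I)}$ be its density given that $X_{\omega_I}=1$ and the other coordinates of $X_W$ are zero.

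Gaussian conditional covariances do not depend on the conditioning values.
So, for $a,b\in[p]$, each of these densities makes $X_a$ and $X_b$ independent given $X_C$ if and only if $\langle a,b\mid C\cup W\rangle\in\J(\GG^+)$.
Next, $f^{(I)}(x_B\mid x_C)=f^{(\emptyset)}(x_B\mid x_C)$ if and only if the coefficients of $X_{\omega_I}$ vanish in the regression of $X_B$ on $X_{C\cup W}$.
This holds if and only if $\langle\omega_I,B\mid C\cup W\setminus\{\omega_I\}\rangle\in\J(\GG^+)$.

By Lemma~\ref{lem: basic}, this family lies in $\PP_\I(\GG)$, and it violates the constraint attached to every basic triple outside $\J(\GG^\I)$.
So if $\PP_\I(\GG)=\PP_\I(\HH)$, then every basic triple of $\J(\HH^\I)$ lies in $\J(\GG^\I)$.
By symmetry the two graphs agree on all basic triples, and Lemma~\ref{lem: basic} gives (a).
The statement for AGs follows from Lemma~\ref{lem: S}.
\hfill$\square$

\end{document}
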